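# Loopy 2U without Correlation Decay: A Criterion for Asymptotically Exact Updating in Sparse Random Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of loopy 2U (L2U), the interval version of loopy belief propagation, has so far been supported by experiments. We study it on large two-layer credal networks with observed leaves and a random topology of bounded degree. We assume finitely many types of nodes, strictly positive parameters, and priors with some imprecision, however small. We prove that the exact posterior bounds are controlled by the solutions of the propagation equations that depend only on the limiting tree. If there is only one such solution, propagation from vacuous messages is asymptotically exact, on average over the network and the query. This holds for any number of states and parents, and no decay of correlations is required. We verify uniqueness for three families of pairwise binary networks. Two of them allow interactions of any strength, including the spin-glass regime, where no efficient algorithm is known for the precise networks involved. For homogeneous regular networks with priors centred at one half and random or repulsive signs, we also find the threshold above which arbitrarily small imprecision produces wide exact posterior intervals.

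*Key words:* credal networks, imprecise probability, loopy belief propagation, L2U, random graphs, spin glasses

## 1. Introduction

A *credal network* (CN) describes a set of Bayesian networks by letting each local distribution vary in a convex set. Updating a CN is NP-hard even on polytrees [1]. On binary polytrees it is solved by the 2U algorithm [2], whose loopy version L2U [3] applies to any binary CN. Antonucci, Sun, de Campos and Zaffalon [4] extended L2U to general CNs through an exact binarization, so that all the remaining error comes from the loops. They observed that this error seems unrelated to the size of the network, and that the algorithm sometimes returns a vacuous interval when the exact one is quite different. They left the analysis of L2U open.

We know of no accuracy guarantee for L2U on strongly coupled networks with many loops. The approximation scheme of [5] needs bounded treewidth. For precise networks, loopy propagation is accurate on locally tree-like graphs when distant variables have little influence [6], and interval methods bound its error in that regime [7, 8]. Beyond it, results use special structure, such as attractive interactions [9]. On a random graph, a precise distribution is close to a mixture of belief propagation fixed points [10]. These fixed points are global objects, however, and with strong conflicting interactions they are not expected to be locally computable [11].

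In this paper we show that imprecision can remove this obstacle. We consider sparse random CNs (Section 2) and the loopy propagation of credal sets, which is L2U in the binary case (Section 3). Our main theorem compares the exact posterior bounds with the *local* solutions of the propagation equations (Section 4.1). If there is only one, the algorithm is asymptotically exact. Under a symmetry assumption, two runs of the algorithm enclose the exact answer even without uniqueness (Section 4.2). We then prove uniqueness for three families of binary CNs, each reaching far outside the regime of correlation decay (Section 4.3). The cost is linear in the size of the network (Section 5). The results also identify cases where a very wide output is correct, and a case where it is not (Section 6). Proofs are in Appendix A.

The proof selects a precise network inside the CN in two stages. Small changes to a few distant priors make the boundary of a neighbourhood of the query nearly independent. This stage adapts the pinning lemma [12, 13] and its use on random graphs in [10]. Small changes on the boundary then compensate for the randomness of the messages that enter it. This stage is in the spirit of Russo's approximate zero-one law [14]. Adversarial perturbations of belief propagation on trees are studied in [15] with a different aim, namely robust estimation from corrupted data.

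## 2. Sparse Random Credal Networks

### 2.1. Two-layer networks

All the unobserved variables take values in a finite set $\Omega$ with at least two elements. Each *variable* $X_v$ is a root of the network, with a polytope $K_v$ of prior mass functions. Every other node $a$ is an observed leaf, called a *factor*. Its likelihood is a table $\psi_a$ whose arguments are the values $x_a$ of its parents, and it ranges over a polytope $\Psi_a$. For a separately specified CN, $\Psi_a$ is a product of intervals.

A *member* of the CN is a choice of $p_v\in K_v$ and $\psi_a\in\Psi_a$ for all $v$ and $a$. Its posterior is

$$P(\mathbf x)\propto\prod_v p_v(x_v)\prod_a\psi_a(x_a).\tag{1}$$

Fix a function $w:\Omega\to[0,1]$. Under strong independence, updating a queried variable $X_q$ means computing $\overline E_q$, the maximum over all members of the posterior expectation of $w(X_q)$. Indicator functions give upper probabilities, and lower probabilities by complementation. For a compact set $A$ of mass functions we write $\overline A:=\max_{m\in A}\langle w,m\rangle$.

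### 2.2. Random topology

An *ensemble* consists of finitely many types of variables and factors, each with a positive frequency. A variable type has a degree $d\ge1$ and a polytope of priors. A factor type has a number of arguments, at least two, and a polytope of tables. The following assumptions hold throughout.

* *Positivity.* All priors and tables in these polytopes are strictly positive.
* *Imprecision.* Each polytope of priors has non-empty interior in the simplex.

The tables may be precise, and the polytopes of priors may be arbitrarily small.

The network of size $n$ has $n$ variables, and a variable of degree $d$ has $d$ *sockets*. The total number of arguments of the factors equals the number of sockets, and the proportions of the types tend to their frequencies. Arguments are matched to sockets uniformly at random. This is the configuration model; a variable may occasionally fill two arguments of one table. The query $q$ is a uniformly random variable. We write $\mathbb E$ for expectation over such random choices.

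## 3. Loopy Propagation of Credal Sets

### 3.1. The algorithm

In belief propagation, the message from $v$ to one of its factors is the mass function

$$m(x)\propto p_v(x)\prod_a\ \sum_{x_a:\,x_v=x}\psi_a(x_a)\prod_{u\in a\setminus v}m_u(x_u).\tag{2}$$

Here $a$ runs over the other factors of $v$, and $m_u$ is the message from $u$ to $a$. The *belief* at $v$ is given by the same formula with all the factors of $v$.

In a CN the messages are compact convex sets $M_u$. The update $\Phi$ returns the convex hull of all the outputs of (2) with $p_v\in K_v$, $\psi_a\in\Psi_a$ and $m_u\in M_u$. It is monotone under inclusion and continuous in the Hausdorff metric. The right-hand side of (2) is multilinear, so replacing any input set by another with the same convex hull does not change the result.

For binary variables the sets are intervals, $\Phi$ is evaluated by the formulae of 2U, and parallel iteration is L2U. For larger $\Omega$ we use $\Phi$ directly, without binarization.

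Let $B_q^k$ be the belief set at $q$ after $k$ rounds, the last of which computes the beliefs. In the *vacuous start* every initial message is the whole simplex. In the *uniform start* it is the uniform mass function.

The *depth* of a variable is the number of factors between it and $q$. Suppose that the neighbourhood of $q$ up to depth $k$ is a tree, which has probability tending to one. Conditioning on the variables of depth $k$ shows that

$$\overline E_q\le\overline{B^k_q}\qquad\text{for the vacuous start.}\tag{3}$$

The difficulty is the reverse inequality.

### 3.2. Stationary solutions

Let $\mathcal T$ be the following random tree. The type of its root is drawn with probability proportional to frequency times degree, and a root of degree $d$ has $d-1$ factors below it. The type of each factor is drawn with probability proportional to frequency times number of arguments. The root fills a uniformly chosen argument, and the other arguments $u$ are the roots of independent copies $\mathcal T_u$ of $\mathcal T$.

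The tree $\mathcal T^\circ$ is defined in the same way, except that its root type follows the frequencies and its root has $d$ factors. It is the local limit of the network around $q$. The *top $k$ levels* of a tree consist of the variables of depth less than $k$ and their factors, with their types.

A *stationary solution* is a measurable map $M$ from trees to non-empty compact convex sets of mass functions such that, almost surely,

$$M(\mathcal T)=\Phi\big((M(\mathcal T_u))_u\big).\tag{4}$$

In the language of [16], it is an endogenous solution: it depends on the tree and on no other randomness. One more update gives its belief set $B_M$ on $\mathcal T^\circ$. The iterates of the vacuous start decrease to a stationary solution $M^*$, which contains all the others. Solutions that agree almost surely are identified.

## 4. Accuracy of the Propagation

### 4.1. The comparison theorem

A *local estimate* is a function $\beta$ of the top $k$ levels, for some $k$, with values in $[0,1]$. Its value on the neighbourhood of $q$ is denoted by $\beta_q$, and is arbitrary when that neighbourhood is not a tree.

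**Theorem 1.** *For every ensemble and every local estimate $\beta$,*

$$\limsup_{n\to\infty}\ \mathbb E\big(\beta_q-\overline E_q\big)_+\ \le\ \sup_M\ \mathbb E\big(\beta(\mathcal T^\circ)-\overline{B_M}\big)_+,\tag{5}$$

*where $M$ ranges over the stationary solutions.*

Take $\beta=\overline{B^k}$ for the vacuous start. On the tree it decreases to $\overline{B_{M^*}}$, so (3) and (5) give the following.

**Corollary 1.** *For the vacuous start,*

$$\limsup_{k\to\infty}\,\limsup_{n\to\infty}\ \mathbb E\big|\overline{B_q^k}-\overline E_q\big|\ \le\ \mathbb E\,\overline{B_{M^*}}-\inf_M\mathbb E\,\overline{B_M}.\tag{6}$$

*In particular, if the stationary solution is unique, the algorithm is asymptotically exact: the left-hand side is zero for every $w$.*

Uniqueness is required only of the set-valued equation (4). The members of the CN may have many Gibbs measures on the tree and many belief propagation fixed points on the finite graph.

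### 4.2. Inner bounds

Identify $\Omega$ with the integers modulo $|\Omega|$. We call an ensemble *neutral* if:

1. the uniform mass function is interior to every polytope of priors;
2. every polytope of tables contains a table that is unchanged when the same constant is added to all its arguments;
3. adding a constant to any one argument permutes the factor types and preserves their frequencies.

**Theorem 2.** *In a neutral ensemble, every stationary solution contains the uniform mass function almost surely. Consequently, for the uniform start and every $k$, $\mathbb E(\overline{B^k_q}-\overline E_q)_+\to0$ as $n\to\infty$.*

For these ensembles the uniform start gives an asymptotic inner approximation, and the vacuous start an outer one. The difference between the two runs bounds the error of both.

### 4.3. Exactness of L2U

Let $\Omega=\{-1,+1\}$, and let each factor have two arguments and a precise table $\psi(x,y)\propto e^{Jxy}$ with $J\neq0$. We represent the mass function proportional to $e^{zx}$ by its *field* $z$. A polytope of priors is then an interval of fields $[a,b]$ with $a<b$. The ensemble has *fair signs* if $J$ and $-J$ always have the same frequency.

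**Theorem 3.** *The stationary solution is unique, and hence L2U with the vacuous start is asymptotically exact, in each of the following cases.*

(i) *Signs are fair and $a<0<b$ for every variable type. Degrees and strengths $|J|$ are arbitrary.*

(ii) *There is one variable type, with any degree $d\ge2$ and any $a<b$, and one factor type, with any $J<0$.*

(iii) *Signs are fair, $0<J_0\le|J|\le J_1$, all prior intervals lie in $[-h,h]$, and all variables have the same degree $d\ge d_0(h,J_0,J_1)$.*

*In case (i), any initial intervals containing the uniform mass function may be used, and the limiting error decreases geometrically in $k$.*

*In case (iii), the expected length of the exact posterior probability interval has a limit of at least $1-e^{-cd}$, where $c=c(h,J_0,J_1)>0$.*

Cases (i) and (ii) place no restriction on the strength of the interactions. Case (i) includes the spin glass of [11] at every positive temperature, once its priors are made slightly imprecise. Case (ii) includes parameters for which approximate counting is hard on worst-case regular graphs [17]. In case (iii) the priors may be heterogeneous and informative, and $d_0$ and $c$ do not depend on their widths.

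## 5. Complexity Issues

Fix an ensemble with a unique stationary solution and a target mean error. By Corollary 1, a number $k$ of rounds independent of $n$ reaches this error on all sufficiently large networks.

In the binary case each round takes $O(n)$ arithmetic operations. In general, each message is the convex hull of a number of points bounded in terms of $k$ and the ensemble, although this bound grows quickly with $k$. Updating all the variables therefore takes $O(n)$ operations, and a single query takes a constant number. We do not obtain a rate of convergence in $n$.

## 6. Wide Posterior Intervals

Put $\theta:=\tanh|J|$ and $g(z):=\operatorname{artanh}(\theta\tanh z)$.

**Corollary 2.** *In the setting of Section 4.3, let all variables have degree $d\ge3$ and prior interval $[-\varepsilon,\varepsilon]$. Let $|J|$ be constant, with signs either fair or all negative. Then the exact posterior interval converges in probability to $[(1-t)/2,(1+t)/2]$, where $t=\tanh(\varepsilon+d\,g(u))$ and $u$ is the positive root of $u=\varepsilon+(d-1)g(u)$. As $\varepsilon\to0$, we have $t\to0$ if and only if $(d-1)\theta\le1$.*

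Indeed, $[-u,u]$ is a stationary solution, and it is the only one by Theorem 3. The threshold follows because $g$ is bounded and strictly concave on $[0,\infty)$, with $g'(0)=\theta$.

For example, take $d=3$ and tables with entries $0.8$ and $0.2$, so that $\theta=0.6$. With precise uniform priors, every posterior probability is $1/2$. With any $\varepsilon>0$, the limiting exact interval contains $[0.053,0.947]$. Here the wide output of L2U is correct, as is the almost vacuous output in case (iii) of Theorem 3.

A wide output can also be wrong. Keep $d$ and $\theta$, but take all $J>0$ and prior intervals $[-2\varepsilon,-\varepsilon]$. By Griffiths' inequality [18], every member gives $X_q=+1$ probability at most $1/2$. Yet the limiting upper probability from the vacuous start tends to about $0.947$ as $\varepsilon\to0$. This ensemble has several stationary solutions. By Corollary 1, such multiplicity is the only possible cause of a persistent error of the vacuous start in our ensembles.

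## 7. Conclusions

For positive sparse random CNs with imprecise priors, the mean error of loopy propagation from the vacuous start is bounded by the gap between the stationary solutions of its own equations. This gap vanishes in several binary families with strong and conflicting interactions. In those families L2U approximates the posterior bounds in linear time, although no efficient method is known for evaluating a general member.

Two questions remain. One is to identify the exact bounds when there are several stationary solutions. The other is to treat networks with many short loops, such as those produced by the binarization of [4].

## A. Proofs

Distances between mass functions are in total variation. By positivity and bounded degrees, there is $\gamma>0$ with two properties. Every output of (2) has all its entries at least $\gamma$. In every member, even after some factors are deleted, each state of a variable has probability at least $\gamma$ given all the other variables. Let $\Sigma_\gamma$ be the set of mass functions with entries at least $\gamma$.

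For each type fix *nominal* parameters, with the prior in the interior of its polytope. Define

$$S(m):=\{m'\propto m\,e^{\varphi}:\ \|\varphi\|_\infty\le\delta\},$$

with $\delta>0$ so small that $S(p)$ lies in the corresponding polytope for every nominal prior $p$.

### A.1. Making the boundary independent

**Lemma 1.** *Fix an integer $b$ and $\eta>0$. Take $n$ variables and some factors of the given types, with $b$ more sockets than arguments. Form a CN $\mathcal H$ by a uniformly random injection of arguments into sockets, and call the variables of the unused sockets free. If $n$ is large enough in terms of $b$, $\eta$ and the types, the following holds with probability at least $1-\eta$. The free variables are distinct, and $\mathcal H$ has a member that leaves their priors nominal and under which their joint posterior is within $\eta$ of the product of its marginals.*

**Proof 1 (Proof of Lemma 1).** The *defect* of a list of random objects is the distance between their joint law and the product of their marginals. Constants $C$ depend only on $b$, $\delta$ and the types.

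Draw $\mathbf X$ from the nominal posterior of $\mathcal H$, and draw independent uniform factors $a_1,a_2,\dots$. Let $Y_0$ be the tuple of values of the free variables, and $Y_i$ the tuple of values of the arguments of $a_i$. For $i\ge1$, obtain $Z_i$ by passing each coordinate of $Y_i$ independently through the channel

$$\Pr(z\mid x)\propto e^{\delta\,\mathbf 1[z=x]}.$$

This channel is an invertible matrix. Conditioning on one of its outputs replaces a nominal prior $p$ by an element of $S(p)$.

*Step 1: independence of the tuples.* All entropies are conditional on $\mathcal H$ and $(a_i)$. Put

$$e_j:=H(Z_{j+1}\mid Z_1,\dots,Z_j),\qquad e'_j:=H(Z_{j+1}\mid Y_0,Z_1,\dots,Z_j).$$

By exchangeability, $e_j$ is non-increasing, and $e_0\le C$. By the chain rule, $\sum_j(e_j-e'_j)\le H(Y_0)\le C$.

Given $Z_1,\dots,Z_j$, the expected relative entropy of the law of $(Y_0,Z_{j+1},\dots,Z_{j+b})$ from the product of its marginals is

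$$\sum_{i=0}^{b-1}(e_j-e'_{j+i}).$$

The two bounds above show that the sum of these quantities over $j$ is at most $C$. So for any integer $\Theta$, one of them with $j<\Theta$ is at most $C/\Theta$.

Let $Q$ be the law of $\mathbf X$ given $\mathcal H$, $(a_i)$ and $Z_1,\dots,Z_j$. Apply Pinsker's inequality, and then invert the channel on $Z_{j+1},\dots,Z_{j+b}$. It follows that $(Y_0,Y_{j+1},\dots,Y_{j+b})$ has expected defect at most $C/\sqrt\Theta$ under $Q$.

*Step 2: deleting factors.* Condition on $a_1,\dots,a_{j+b}$ being distinct. This event is independent of $\mathcal H$ and has probability $1-o(1)$. Delete $a_{j+1},\dots,a_{j+b}$ from $\mathcal H$ and from $Q$, obtaining $\mathcal H'$ and $Q'$.

The density of $Q'$ with respect to $Q$ lies in $[1/C,C]$ and is a product of functions of the separate tuples $Y_{j+1},\dots,Y_{j+b}$. If all the tuples were independent, such a reweighting would preserve their independence and the law of $Y_0$. It is also $C$-Lipschitz in total variation. Hence each of the following has expectation at most $C/\sqrt\Theta+o(1)$:

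* the distance between the laws of $Y_0$ under $Q$ and $Q'$;
* the defect under $Q'$ of the first arguments of the $b$ deleted factors.

*Step 3: exchanging sockets.* Modify the experiment by generating $Z_1,\dots,Z_j$ from the nominal posterior of $\mathcal H'$. The two experiments have a likelihood ratio in $[1/C,C]$.

In the modified experiment, condition on $\mathcal H'$, the factors $a_i$ and $Z_1,\dots,Z_j$. This determines $Q'$, while the arguments of the deleted factors are still injected uniformly into the unused sockets of $\mathcal H'$. So the sockets of the $b$ first arguments form a uniform $b$-subset of these sockets, and so do the $b$ unused sockets of $\mathcal H$. The two corresponding lists of variables have the same expected defect under $Q'$.

Returning to the original experiment and using Step 2, the free variables have expected defect at most $C/\sqrt\Theta+o(1)$ under $Q$.

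With probability $1-o(1)$, the free variables and the arguments of $a_1,\dots,a_j$ are all distinct variables. Then $Q$ is the posterior of a member that leaves the free priors nominal. Taking $\Theta$ large and applying Markov's inequality completes the proof. ∎

### A.2. Compensating for random messages

Let $T$ be a finite tree in which some leaves $\ell$ are *open*: they carry no type and receive messages $m_\ell\in\Sigma_\gamma$. Let $R(T,m)$ be the set obtained at the root by propagating the sets $S(m_\ell)$ with $\Phi$. It is the convex hull of the root marginals over all admissible parameters and all priors in $S(m_\ell)$ at the open leaves.

**Lemma 2.** *There is a sequence $\eta_D\to0$, depending only on $\gamma$, $\delta$ and $|\Omega|$, with the following property. Let all the open leaves of $T$ have depth $D$, and let their messages be independent random elements of $\Sigma_\gamma$. Fix admissible parameters on the rest of $T$, and let $\bar m$ be the mean of the resulting root marginal. Then*

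$$\mathbb E\,\mathrm{dist}\big(\bar m,R(T,m)\big)\le\eta_D.$$

**Proof 2 (Proof of Lemma 2).** Fix any $w:\Omega\to[0,1]$, and let $X_0$ be the root variable. For $0\le t\le\delta$, let $U_t(m)$ be the maximum expectation of $w(X_0)$ when the open leaves have priors proportional to $m_\ell e^{\varphi_\ell}$ with $\|\varphi_\ell\|_\infty\le t$, the other parameters being the fixed ones. This is non-decreasing in $t$ and lies in $[0,1]$.

Under a maximizing distribution, put

$$c_\ell:=\sum_{x\in\Omega}\big|\mathrm{Cov}\big(w(X_0),\mathbf 1[X_\ell=x]\big)\big|.$$

We use three facts.

1. The variables on the path from $\ell$ to the root form a Markov chain with transition probabilities at least $\gamma$. Hence $c_\ell\le(1-\gamma)^D$.
2. Adding to each $\varphi_\ell(x)$ the sign of the corresponding covariance times $s$ raises the expectation by $s\sum_\ell c_\ell+o(s)$. Hence $\sum_\ell c_\ell\le\partial_tU_t(m)$ wherever the derivative exists.
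3. Let $m^{(\ell)}$ be $m$ with $m_\ell$ replaced by an independent copy $m'_\ell$. Keeping the same $\varphi$, this reweights the distribution by $r(X_\ell)$, where $r=m'_\ell/m_\ell\in[\gamma,1/\gamma]$. The expectation changes by $\mathrm{Cov}(w(X_0),r(X_\ell))$ divided by the mean of $r(X_\ell)$. Hence $U_t(m)-U_t(m^{(\ell)})\le c_\ell/\gamma^2$.

The Efron–Stein inequality [19, Theorem 3.1] states that

$$\mathrm{Var}\,U_t\le\sum_\ell\mathbb E\big(U_t(m)-U_t(m^{(\ell)})\big)_+^2.$$

Integrating in $t$ and using the three facts gives

$$\int_0^\delta\mathrm{Var}\,U_t\,dt\le\frac{(1-\gamma)^D}{\gamma^4}\,\mathbb E\int_0^\delta\partial_tU_t\,dt\le\frac{(1-\gamma)^D}{\gamma^4}.$$

For every $t$ we have $\langle w,\bar m\rangle=\mathbb EU_0\le\mathbb EU_t$ and $U_t\le\overline{R(T,m)}$. Choosing a value of $t$ with at most average variance yields

$$\mathbb E\big(\langle w,\bar m\rangle-\overline{R(T,m)}\big)_+\le\gamma^{-2}\delta^{-1/2}(1-\gamma)^{D/2}.$$

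By the minimax theorem, the distance from $\bar m$ to the convex set $R(T,m)$ is the maximum over $w$ of this positive part. Summing over a finite net of functions $w$, whose mesh tends to zero slowly with $D$, proves the lemma. ∎

### A.3. Constructing a stationary solution

We explore $\mathcal T$ or $\mathcal T^\circ$ as follows. Initially the root is open. *Expanding* an open variable reveals its type and the factors below it, whose other arguments become open. A *rule* decides, from what has been revealed, which variable to expand next or whether to stop, and it stops after a bounded number of steps. A *$k$-rule* always expands all the variables of depth less than $k$, where $k\ge1$.

The outcome of a rule is a finite tree $T$. Given a law $\nu$ on $\Sigma_\gamma$, we assign to its open leaves independent messages $m_\ell\sim\nu$, independent of the entire random tree.

**Lemma 3.** *For every $\nu$ there is a stationary solution $M$ such that, for all $k$ and $\eta>0$, some $k$-rule on $\mathcal T^\circ$ satisfies*

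$$\mathbb E\big(\overline{B_M}-\overline{R(T,m)}\big)_+\le\eta.$$

**Proof 3 (Proof of Lemma 3).** Call a measurable function $f$ from trees to mass functions *attainable* if, for all $k$ and $\eta$, some $k$-rule satisfies $\mathbb E\,\mathrm{dist}(f,R(T,m))\le\eta$.

*Step 1: one attainable function on $\mathcal T$.* Let $\bar m_D$ be the mean in Lemma 2 for the top $D$ levels with nominal parameters. It is a function of those levels. Let $f_0$ be the lexicographically smallest limit point of the sequence $(\bar m_D)$.

Given $k$ and $\eta$, choose $k'\ge k$ so large that $\eta_D\le\eta$ for $D\ge k'$, and that some function $f'$ of the top $k'$ levels is within $\eta$ of $f_0$ with probability at least $1-\eta$. Expand level by level. Stop at the first $D\ge k'$ with $\mathrm{dist}(\bar m_D,f')<2\eta$, or at a fixed cutoff.

Such a $D$ exists whenever $f'$ is within $\eta$ of $f_0$. For a large cutoff it is therefore found with probability at least $1-2\eta$. Applying Lemma 2 conditionally on $T$ gives $\mathbb E\,\mathrm{dist}(f_0,R(T,m))\le7\eta$. Thus $f_0$ is attainable.

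*Step 2: closure under updates.* There are finitely many possible outcomes of expanding the root. For each of them, choose vertices of the polytopes involved and an attainable function $f_u$ for each new open variable $u$. Let $f$ be the output of (2) on the messages $f_u(\mathcal T_u)$.

Then $f$ is attainable. To see this, expand the root, run a rule for $f_u$ in each subtree, and use the uniform continuity of (2). The same argument applies at the root of $\mathcal T^\circ$.

*Step 3: the solution.* Let $\mathcal F$ be the countable family generated from $f_0$ by Step 2. Let $N(\mathcal T)$ be the closed convex hull of $\{f(\mathcal T):f\in\mathcal F\}$. Multilinearity and continuity give

$$\Phi\big((N(\mathcal T_u))_u\big)\subseteq N(\mathcal T).$$

Iterating $\Phi$ from $N$ therefore gives a decreasing sequence of non-empty compact convex sets. Its limit is a stationary solution $M\subseteq N$.

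*Step 4: the rule.* The set $B_M$ lies in the closed convex hull of countably many attainable functions $f_1^\circ,f_2^\circ,\dots$ on $\mathcal T^\circ$, formed from $\mathcal F$ by Step 2. Choose $r$ with

$$\mathbb E\Big(\overline{B_M}-\max_{i\le r}\langle w,f_i^\circ\rangle\Big)_+\le\eta/3.$$

For some $k'\ge k$, an index $I$ computed from the top $k'$ levels attains this maximum with probability at least $1-\eta/3$. For each $i\le r$ take a $k'$-rule that attains $f_i^\circ$ with error at most $\eta/(3r)$. The required rule expands the top $k'$ levels, computes $I$, and completes the rule for $f_I^\circ$. ∎

### A.4. Proofs of the theorems

**Proof 4 (Proof of Theorem 1).** Let $\beta$ depend on the top $k$ levels, let $\Lambda$ be the right-hand side of (5), and fix $\eta>0$. For an outcome $T$ of a $k$-rule, define

$$\lambda(T,\nu):=\mathbb E_{m\sim\nu}\big(\beta(T)-\overline{R(T,m)}\big)_+\in[0,1].$$

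By Lemma 3, for each $\nu$ some $k$-rule has $\mathbb E\lambda(T,\nu)\le\Lambda+\eta$. For a fixed rule this expectation is weakly continuous in $\nu$, and the laws on $\Sigma_\gamma$ form a compact space. So there are finitely many rules, numbered $1,\dots,r$, such that for each $\nu$ some rule $j(\nu)$ has expectation at most $\Lambda+2\eta$. Let $L$ bound their numbers of open leaves.

*Step 1: many queries.* Draw $rN$ independent uniform queries, divided into $r$ groups of size $N$. Let $A_j$ be the average of $(\beta_q-\overline E_q)_+$ over group $j$, and $A$ its average over all the variables. Conditionally on the network the queries are independent, so

$$\mathbb E\max_j|A_j-A|\le r/\sqrt N.\tag{7}$$

Explore the random matching from each query of group $j$ with rule $j$, leaving the partners of open arguments unrevealed. The total number of steps is bounded independently of $n$. With probability $1-o(1)$ the explored parts are disjoint trees, and their joint law converges in total variation to that of independent runs on $\mathcal T^\circ$.

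Let $\mathcal H$ consist of the unexpanded variables and unexplored factors, and let $b\le rNL$ be the number of open arguments. Given the exploration, $\mathcal H$ is distributed as in Lemma 1. Given $\mathcal H$ as well, its $b$ unused sockets are matched to the open arguments by a uniform bijection.

*Step 2: members of the whole network.* Apply Lemma 1 with a parameter $\eta'\le\eta$. When it succeeds, choose the member as a function of $\mathcal H$ alone. The marginals of the free variables lie in $\Sigma_\gamma$. Let $\hat\nu$ be their empirical law, arbitrary if $b=0$. The bijection assigns these marginals as messages $m$ to the open leaves of the explored trees.

Consider one tree $T$, with query $q$. Choose parameters in $T$ and functions $\varphi_\ell$ at its open leaves that attain $\overline{R(T,m)}$. Use the chosen member on $\mathcal H$, with the priors of the free variables attached to $T$ multiplied by $e^{\varphi_\ell}$. Use nominal parameters in the other trees. Since the free priors were nominal, this is a member of the whole CN.

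If the free variables were independent in the member of $\mathcal H$, the posterior expectation at $q$ would be exactly $\overline{R(T,m)}$. The explored trees and the functions $e^{\varphi_\ell}$ reweight their joint law by a function bounded above and below in terms of $r$, $N$, the rules and the ensemble. For $\eta'$ small enough, we conclude that

$$\overline E_q\ge\overline{R(T,m)}-\eta\tag{8}$$

for each of the $rN$ queries.

*Step 3: averaging.* Condition on the exploration and on $\mathcal H$, and put $j:=j(\hat\nu)$. Let $T_1,\dots,T_N$ be the trees of group $j$, with $b_1,\dots,b_N$ open leaves.

The messages of $T_i$ are sampled without replacement. Their law is within $b_i^2/b$ of independent sampling from $\hat\nu$, and these errors sum to at most $L$. By (8), the conditional expectation of $A_j$ is at most

$$\frac1N\sum_{i=1}^N\lambda(T_i,\hat\nu)+\frac LN+\eta.$$

Let $\xi$ be the largest, over the groups, of the distance between the empirical law of the trees and the law of the outcome of their rule. The first term is at most $\Lambda+2\eta+\xi$, whatever $\hat\nu$ is. Each rule has finitely many outcomes, so $\limsup_n\mathbb E\xi\to0$ as $N\to\infty$.

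Adding the failure probability of Lemma 1 and using (7), we obtain

$$\limsup_n\mathbb EA\le\Lambda+4\eta+\frac LN+\frac r{\sqrt N}+\limsup_n\mathbb E\xi.$$

Letting $N\to\infty$ and then $\eta\to0$ proves (5). ∎

**Proof 5 (Proof of Theorem 2).** Take the nominal priors to be uniform, and let $M$ be stationary. Draw a copy $\mathcal T'$ of $\mathcal T$. For each variable $\ell$ of depth $D$, choose measurably $m_\ell\in\Sigma_\gamma$ with $S(m_\ell)\subseteq M(\mathcal T'_\ell)$. Such a point is obtained by applying (2), with nominal parameters, to points of the sets one level below.

For each $\ell$, add an independent uniform element of $\Omega$ to the argument that $\ell$ fills in the factor above it. By condition 3 of neutrality, the resulting tree $\mathcal T$ has the same law as $\mathcal T'$.

Shifting an argument has the same effect as shifting its incoming message. Hence $M(\mathcal T)$ contains $R(T',\tilde m)$, where $T'$ is the top $D$ levels of $\mathcal T'$ and the $\tilde m_\ell$ are independent uniform shifts of the $m_\ell$.

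Condition on $\mathcal T'$, and use uniform priors and invariant tables on $T'$. A common shift of all the messages shifts the root marginal, and it preserves the law of $\tilde m$. The mean root marginal is therefore uniform. By Lemma 2, the expected distance from the uniform mass function to $M(\mathcal T)$ is at most $\eta_D$. Since $D$ is arbitrary, this distance is zero.

By monotonicity, the beliefs from the uniform start lie in $B_M$ for every $M$. Theorem 1 gives the second claim. ∎

**Proof 6 (Proof of Theorem 3).** In terms of fields, (2) adds to the prior field one term $\mathrm{sgn}(J)\,g(z)$ for each incoming message $z$. The function $g$ depends on the factor. It is odd, increasing, bounded by $|J|$, and concave on $[0,\infty)$, with

$$g'(z)=\frac{\theta}{\theta^2+(1-\theta^2)\cosh^2z}.\tag{9}$$

*Case (i).* The ensemble is neutral. By Theorem 2, every stationary solution lies between the iterates of the uniform and vacuous starts. We compare these by concavity, as is done for attractive models in [9].

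Write each message as $[l,u]$ with $l\le0\le u$, and collect all the numbers $u$ and $-l$ in a vector $z$. The update has the form $z\mapsto z_0+G(z)$. Here $G$ is monotone and concave with $G(0)=0$, the entries of $z_0$ are at least some $\varepsilon>0$, and all outputs are at most some constant $Z$.

Let $z^k$ and $\hat z^k$ be the iterates of the uniform and vacuous starts. If $z^k\ge(1-s)\hat z^k$ with $s\in[0,1]$, then

$$z^{k+1}\ge z_0+(1-s)(\hat z^{k+1}-z_0)\ge\big(1-s(1-\varepsilon/Z)\big)\hat z^{k+1}.$$

Hence $0\le\hat z^k-z^k\le Z(1-\varepsilon/Z)^{k-1}$, on the tree and on any finite network. This proves uniqueness. Any start containing the uniform mass function stays between the two runs. Together with (3) and Theorem 2, this gives the geometric error bound.

*Case (ii).* The update is the same at every node. A stationary solution is thus measurable with respect to the tail of the tree, and so it is a constant interval $[l,u]$. With $F:=(d-1)g$, it satisfies

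$$u=b-F(l),\qquad l=a-F(u).\tag{10}$$

By (9), $(F')^{-1/2}$ is convex; this is the negative Schwarzian property familiar from one-dimensional dynamics [20]. Bounding this function by its chord and integrating gives

$$F(u)-F(l)\ge(u-l)\sqrt{F'(l)F'(u)}.\tag{11}$$

Adding the equations in (10) shows that, for some $r\ge0$,

$$u+F(u)=\tfrac{a+b}2+r,\qquad l+F(l)=\tfrac{a+b}2-r.$$

These relations define $u$ and $l$ as smooth functions of $r$. The remaining equation is $W(r)=b-a$, where $W(r):=(u-l)-(F(u)-F(l))$. Differentiation gives

$$W'(r)=\frac{2\,(1-F'(l)F'(u))}{(1+F'(l))(1+F'(u))}.$$

If $W(r)>0$, then (11) implies $F'(l)F'(u)<1$, so $W'(r)>0$. Thus $W$ takes the positive value $b-a$ at most once.

*Case (iii).* The positive constants $c_i$ and $C$ depend only on $h,J_0,J_1$. Let $M$ be stationary, and let $[\mu_i-\rho_i,\mu_i+\rho_i]\subseteq[-J_1,J_1]$ be the interval contributed by the $i$th factor of the root. These $d-1$ intervals are independent and identically distributed. By fair signs, $(\mu_i,\rho_i)$ has the law of $(-\mu_i,\rho_i)$.

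With $X:=\sum_i\mu_i$ and $Y:=\sum_i\rho_i$, the root message is

$$[l,u]=[a+X-Y,\ b+X+Y].$$

Put $\bar\rho:=\mathbb E\rho_i$. By stationarity, $2\bar\rho=\mathbb E[g(u)-g(l)]>0$, where $g$ belongs to an independent factor.

We first bound $\bar\rho$ from below. Condition on all the $|\mu_i|$ and $\rho_i$, so that $X$ is a sum with independent fair signs. For $r\ge J_1$, every interval $[x-r,x+r]$ has probability at most $\Pr(|X|\le3r)$. This is clear if $|x|<2r$. If $x\ge2r$, reverse the signs after the first partial sum that reaches $x/2$: this preserves the measure and sends outcomes in $[x-r,x+r]$ into $[-r,r+2J_1]$. Negative $x$ is symmetric.

Chebyshev's inequality gives $\Pr(|X|\le2J_1\sqrt d)\ge3/4$. Covering this range by intervals of length $2r$ yields

$$\Pr(|X|\le3r)\ge\frac34\cdot\frac r{2J_1\sqrt d+r}.$$

Take $r:=\max(Y/3,J_1)$. When $|X|\le3r$, the interval $[l,u]$ meets $[-h-6J_1,h+6J_1]$ in a length of at least $\min(Y,3J_1)$, and $g'\ge c_1$ there. Since $r\min(Y,3J_1)=J_1Y$, we obtain

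$$\bar\rho\ \ge\ c_2\,\mathbb E\frac Y{\sqrt d+Y}\ \ge\ \frac{c_2(d-1)\bar\rho}{\sqrt d+J_1+d\bar\rho}.$$

For the last step, split the numerator into the $\rho_i$, bound $Y$ in the denominator by $J_1+\sum_{j\ne i}\rho_j$, and use independence and Jensen's inequality. Dividing by $\bar\rho$ shows that $\bar\rho\ge c_2/2$ for $d\ge d_0$.

We now compare $M$ with $M^*$, marking the quantities of the latter by a star. Put $\kappa:=\bar\rho^{\,*}-\bar\rho\ge0$. The centres have mean zero, so each endpoint of a contribution moves outwards by $\kappa$ on average.

Pass from $u$ to $u^*$ by replacing one upper endpoint at a time. During the $i$th replacement, the argument of $g$ is at least

$$-h-J_1+\sum_{j\ne i}(\mu_j+\rho_j).$$

This bound is independent of the $i$th increment. By Hoeffding's inequality, it exceeds $c_3d$ with probability at least $1-e^{-c_4d}$. Also $g'(z)\le\min(1,Ce^{-2|z|})$ by (9). Therefore

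$$\mathbb E[g(u^*)-g(u)]\le Cd\,e^{-c_5d}\kappa.$$

The same bound holds for $\mathbb E[g(l)-g(l^*)]$, and the two expectations sum to $2\kappa$. For $d_0$ large this forces $\kappa=0$, so $M=M^*$.

Finally, the same Hoeffding bound shows that $B_{M^*}$ contains the fields $[-c_3d,c_3d]$ with probability at least $1-2e^{-c_4d}$. By Corollary 1, the expected length of the exact probability interval converges to that of $B_{M^*}$, which is at least $1-e^{-cd}$ for $d\ge d_0$. ∎
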